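\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Inverse Mean Curvature Flow + Heat Flow =\\ Tight Bound for Mapping the Ball onto a Convex Body}
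\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measure-preserving Lipschitz map transfers the isoperimetric, Sobolev, spectral and waist inequalities of its source to its target. We prove that every isotropic convex body of diameter $D$ in $\R^n$ is the image of the Euclidean ball of the same dimension and volume under a measure-preserving map with Lipschitz constant $O(\sqrt D)$. This is optimal, and it gives a geometric reason for the $\Omega(1/D)$ log-Sobolev bound of Lee and Vempala. It follows that every convex body has an affine image onto which the unit ball maps, preserving volume, with Lipschitz constant $O(\sqrt n)$; this too is optimal. We also obtain a sharp Sobolev inequality, a lower bound for every Neumann eigenvalue, and waist inequalities in every codimension. The proof inflates the body by inverse mean curvature flow until it is nearly round, and then uses the Ornstein--Uhlenbeck flow.
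\end{abstract}

\section{Introduction}

How much must a Euclidean ball be stretched in order to spread it evenly over a given convex body? We determine the worst-case answer up to a universal constant. Say that $\nu$ is an \emph{$L$-Lipschitz image} of $\mu$ if some $L$-Lipschitz map $T$ satisfies $\mu(T^{-1}S)=\nu(S)$ for all Borel sets $S$. Let $\mu_K$ be the uniform probability measure on a convex body $K$, and let $B^n$ be the unit ball. The body is \emph{isotropic} if $\mu_K$ has mean zero and identity covariance. The ball $\sqrt nB^n$ is nearly isotropic.

\begin{defn}
The \emph{transport constant} $\mathcal L_K$ of a convex body $K\subset\R^n$ is the least $L$ for which $\mu_K$ is an $L$-Lipschitz image of the uniform measure on $\sqrt nB^n$.
\end{defn}

\begin{defn}
The \emph{log-Sobolev constant} $\rho_K$ is the largest $\rho$ such that $\rho\int f^2\log f^2\,d\mu_K\le2\int|\nabla f|^2d\mu_K$ for all smooth $f$ with $\int f^2d\mu_K=1$.
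\end{defn}

The ball $\sqrt nB^n$ has log-Sobolev constant $\Omega(1)$, so the chain rule gives\footnote{The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.}
\begin{equation}\label{eq:rhoL}
\rho_K\gtrsim\mathcal L_K^{-2}.
\end{equation}
Lee and Vempala answered a question of Frieze and Kannan by finding the worst case of the left side. The earlier bound was $1/D^2$ \cite{KLM}.

\begin{thm}[\cite{LV}]\label{thm:LV}
An isotropic convex body of diameter $D$ has $\rho_K\gtrsim1/D$.
\end{thm}

In the basic example of a log-Sobolev inequality, that of strongly logconcave measures, Caffarelli \cite{Caf} showed that there is a Lipschitz map behind the inequality. Is there one behind Theorem \ref{thm:LV}? For a Gaussian source the following is known; see \cite{Gw} for the Brenier map.

\begin{thm}[\cite{MS}]\label{thm:MS}
A logconcave measure with support of diameter $D$ is an $O(D)$-Lipschitz image of the standard Gaussian.
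\end{thm}

This accounts only for the bound $1/D^2$. Starting from the ball is more demanding than starting from the Gaussian, because the ball is itself an $O(1)$-Lipschitz image of the Gaussian by a radial map. A Gaussian can also use its unbounded tails to reach the corners of $K$, and a ball cannot. Lipschitz maps of constant Jacobian from the ball onto $K$ do exist \cite{FP}, but that construction does not address the dependence on $n$ and $K$.

\subsection{Results}

\begin{thm}\label{thm:main}
Every convex body $K\subset\R^n$ with diameter $D$ and covariance matrix $A$ satisfies
\[
\mathcal L_K^2\lesssim D\,\norm A_{\op}^{1/2}.
\]
In particular, $\mathcal L_K\lesssim\sqrt D$ if $K$ is isotropic.
\end{thm}

By \eqref{eq:rhoL} this contains Theorem \ref{thm:LV}. For isotropic bodies it also improves the constant in Theorem \ref{thm:MS} from $D$ to $\sqrt D$. There is an affine form, in the spirit of John's theorem.

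\begin{thm}\label{thm:affine}
Every convex body in $\R^n$ has an affine image $K$ and an $O(\sqrt n)$-Lipschitz map $T:B^n\to K$ such that $\vol(T^{-1}S)=\vol(S)$ for all Borel $S\subseteq K$.
\end{thm}

Both theorems are optimal (Section \ref{sec:tight}). Our map factors through the unit sphere $S^n\subset\R^{n+1}$, whose uniform probability measure we denote by $\sigma$. Thus $K$ inherits inequalities that depend on the dimension, and not only Gaussian ones.

\begin{thm}\label{thm:cons}
Let $K\subset\R^n$, $n\ge3$, be isotropic with diameter $D$.
\begin{enumerate}
\item Every smooth $f$ satisfies $\norm f^2_{L^{2n/(n-2)}(\mu_K)}\le\norm f^2_{L^2(\mu_K)}+\frac{CD}n\int|\nabla f|^2d\mu_K$.
\item The Neumann eigenvalues satisfy $\lambda_k(K)\gtrsim\lambda_k(S^n)/(nD)$ for every $k$.
\item For $1\le k\le n$, every continuous $F:K\to\R^k$ has a fiber $Z$ such that, for all $t>0$,
\[
\mu_K\{\dist(\cdot,Z)\le Ct\sqrt{nD}\}\ge\sigma\{\dist(\cdot,S^{n-k})\le t\}.
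\]
\end{enumerate}
\end{thm}

\begin{rem*}
Our maps are not injective. The bound is optimal as a function of $D$, but not for each individual body. The proof uses the recently established KLS theorem, so it is not a simpler route to Theorem \ref{thm:LV}.
\end{rem*}

\section{Approach: Inverse mean curvature flow}

The case $n=1$ is trivial, so let $n\ge2$ and $N=n+1$. Regard $K$ as a flat convex set in $\R^N$. Its boundary consists of two copies of $K$, so $\mu_K$ is a normalized surface measure. We thicken $K$ slightly to a \emph{smooth body} $Q\subset\R^N$, meaning a convex body with smooth, positively curved boundary. Write $\nu$ for the outer normal, $\II$ for the second fundamental form, and $H=\tr\II$.

\begin{defn}
The \emph{inverse mean curvature flow} of $Q$ is the family $Q_t$, with $Q_0=Q$, whose boundary points move by $\partial_ty=\nu/H$.
\end{defn}

\begin{lem}[\cite{Ger,Urb}]\label{lem:flow}
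The flow of a smooth body exists for all $t\ge0$, consists of smooth bodies, and preserves inclusion. The induced metric has time derivative $2\II/H\succeq0$, and the area element is multiplied by $e^t$.
\end{lem}

Running the flow backwards therefore gives a $1$-Lipschitz map $\partial Q_t\to\partial Q$, for the intrinsic metrics, that preserves normalized area. This use of the flow to produce contractions is due to Han and Zhu \cite{HZ}. The difficulty is to reach an exactly round sphere without inflating too far. We proceed in five steps, described here for isotropic $K$.
\begin{enumerate}
\item We stop the flow at radius $O(D)$. The body is then nearly round, with curvature bounds free of the dimension (Lemma \ref{lem:curv}).
\item The flow preserves inclusions and ratios of areas. By flowing subsets of $K$ alongside $K$, we transfer the tail estimates of $K$ to the rounded body (Lemma \ref{lem:inherit}).
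\item We encode the rounded body as a logconcave density and smooth it by the Ornstein--Uhlenbeck flow, until its logarithm is close to Gaussian in a weighted sense (Lemma \ref{lem:smooth}). On angular marginals, the smoothing can be undone at the cost of a factor $O(\sqrt{n/D})$ (Lemma \ref{lem:undo}).
\item The remaining perturbation can still be large on sets of small measure. We remove it by a change of variables close to the identity (Lemma \ref{lem:deep}). This yields a map $S^n\to K$ with constant $O(D\sqrt{n/D})=O(\sqrt{nD})$.
\item We fold $B^n$ onto $S^n$ with Lipschitz constant $O(1)$ (Lemma \ref{lem:ball}).
\end{enumerate}

\section{Preliminaries}

By the Arzel\`a--Ascoli theorem, a weak limit of $L$-Lipschitz images of $\sigma$, all supported in one compact set, is again such an image. We refer to this fact as \emph{compactness}. We identify measures with their densities, and write $\gamma$ for the standard Gaussian, $\KL$ for relative entropy and $W_2$ for Wasserstein distance.

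\subsection{Logconcave measures}

Let $p$ be logconcave with covariance $A$. See \cite{BGVV} for background.

\begin{thm}[KLS theorem \cite{BKL,BK}]\label{thm:KLS}
$\Var_pf\lesssim\norm A_{\op}\int|\nabla f|^2dp$ for all locally Lipschitz $f$.
\end{thm}

The proof in \cite{BKL} builds on work of Song and Zhang, who also proved the theorem.

\begin{thm}[Paouris' inequality, see \cite{ALL}]\label{thm:Pao}
If $p$ is centered and $\norm A_{\op}=1$, then $p\{|x|\ge r\}\le e^{-cr}$ for $r\ge C\sqrt{\tr A}$.
\end{thm}

\begin{thm}[\cite{Mil}]\label{thm:Mil}
If $p\{|f-\int f\,dp|\ge u\}\le Ce^{-cu^2/\beta}$ for all $1$-Lipschitz $f$ and all $u>0$, then $p$ has log-Sobolev constant $\Omega(1/\beta)$.
\end{thm}

\begin{thm}[\cite{Ball}]\label{thm:Ball}
If $p(0)>0$ and $k\ge1$, then $x\mapsto(\int_0^\infty p(rx)r^{k-1}dr)^{-1/k}$ is convex.
\end{thm}

We also use two standard facts \cite{BGL}. A Poincar\'e inequality implies exponential concentration. A log-Sobolev inequality with constant $M^{-2}$ implies
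\begin{equation}\label{eq:T2}
W_2(\zeta,p)\le M\sqrt{2\KL(\zeta|p)}\quad\text{for all }\zeta.
\end{equation}

\subsection{Gaussian calculus}

Let $G\sim\gamma$, let $P_tF(x)=\E F(e^{-t}x+\sqrt{1-e^{-2t}}G)$, and let $p_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}G$ for an independent $X\sim p$. If $p=e^U\gamma$, then $p_t=e^{U_t}\gamma$ with $U_t=\log P_te^U$. We have $\nabla P_tF=e^{-t}P_t\nabla F$. For vector-valued $F$, integration by parts and Bessel's inequality give
\begin{equation}\label{eq:bessel}
\norm{\nabla P_tF}_{\HS}^2\le\frac{P_t|F|^2-|P_tF|^2}{e^{2t}-1}.
\end{equation}
The Maurey--Pisier inequality \cite{Pis} states that
\begin{equation}\label{eq:MP}
\E e^{F(G)-\E F(G)}\le\E e^{\pi^2|\nabla F(G)|^2/8}.
\end{equation}

\subsection{H\"older perturbations on the sphere}

The next lemma uses the heat flow map of Kim and Milman \cite{KM}. The Lipschitz case is in \cite{FMS}.

\begin{lem}\label{lem:holder}
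On the sphere $\sqrt{m+1}\,S^m$, $m\ge2$, let $|F|\le M$ and $|F(x)-F(y)|\le M|x-y|^{1/2}$. Then the probability measure proportional to $e^F\sigma$ is a $C(M)$-Lipschitz image of $\sigma$.
\end{lem}
\begin{proof}
Constants here depend on $M$. By averaging over small rotations and compactness, assume that $F$ is smooth. Let $g_t=e^{t\Delta}e^F\ge e^{-M}$. The Ricci curvature is at least $1/3$, so \cite{BGL}
\[
\norm{\nabla e^{t\Delta}g}_\infty\le\min\{e^{-t/3}\norm{\nabla g}_\infty,\;t^{-1/2}\norm g_\infty\}.
\]
By infimal convolution, $e^F$ is uniformly within $O(t^{1/4})$ of an $O(t^{-1/4})$-Lipschitz function. Hence $\norm{\nabla g_t}_\infty\lesssim t^{-1/4}e^{-t/6}$.

Every unit speed geodesic is an orbit of a rotation field $X$ with $|X|\le1$, and $X$ commutes with $\Delta$. Writing $X^2g_t=Xe^{t\Delta/2}Xg_{t/2}$ gives $\norm{\nabla^2g_t}_{\op}\lesssim t^{-3/4}e^{-t/12}$. Thus $\int_0^\infty\sup\norm{\nabla^2\log g_t}_{\op}dt\lesssim1$. The flow of $-\nabla\log g_t$ is therefore uniformly bi-Lipschitz, and it carries $g_0\sigma$ to $g_t\sigma$. Take a subsequential limit of the inverse maps as $t\to\infty$.
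\end{proof}

\section{Main proof}

In this section we prove the following spherical version of Theorem \ref{thm:main}.

\begin{thm}\label{thm:sphere}
Let $K\subset\R^n$ have centroid $0$, diameter $D$ and $\norm A_{\op}=1$. Then $\mu_K$ is an $O(\sqrt{nD})$-Lipschitz image of $(S^n,\sigma)$.
\end{thm}

With this normalization, $1\le\tr A\le\min\{n,D^2\}$, and $D\le2(n+1)$ by \cite{KLS}.

\subsection{Rounding the body}

Let $Q\subset rB^N$ be a smooth body. Let $R(t)=R(0)e^{t/n}$ be the radius of the sphere with the same area as $\partial Q_t$; note that $R(0)\le r$. For $y\in\partial Q_t$ put $h=y\cdot\nu$ and $y^\top=y-h\nu$. The first lemma is the reflection argument of Chow and Gulliver \cite{CG}.

\begin{lem}\label{lem:normal}
Every normal line of $\partial Q_t$ meets $Q$. Consequently $|y^\top|\le r$ and $|h-R(t)|\le\pi r$.
\end{lem}
\begin{proof}
The support function $h_t$ of $Q_t$ solves the parabolic equation $\partial_th=1/\tr[(\nabla^2h+hI)^{-1}]$ on $S^n$. Fix a unit vector $e$, and translate so that $\max_Qx\cdot e=0$. Let $\theta^*$ be the reflection of $\theta$ in $e^\perp$. On the hemisphere $\theta\cdot e\ge0$ we have $h_0(\theta)\le h_0(\theta^*)$, and on its boundary $\theta=\theta^*$. By the comparison principle, $h_t(\theta)\le h_t(\theta^*)$ there for all $t$. Differentiating at $\theta\perp e$ shows that the point $y=h_t(\theta)\theta+\nabla h_t(\theta)$ with normal $\theta$ has $y\cdot e\le0$.

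Undoing the translation, $y\cdot e\le\max_Qx\cdot e$ for every $e\perp\theta$. So the projection of $y$ to $\theta^\perp$ lies in that of $Q$, which is the first claim. Hence $|\nabla h_t|=|y^\top|\le r$. Finally, $\min h_t\le R(t)\le\max h_t$ because surface area is monotone on convex bodies.
\end{proof}

Bounds on the speed of this flow are known \cite{HI,CD}. We need constants that do not depend on $n$.

\begin{lem}\label{lem:curv}
If $R=R(t)\ge100r$, then $H\asymp n/R$ and $\norm\II_{\op}\lesssim1/R$ on $\partial Q_t$.
\end{lem}
\begin{proof}
Let $f=1/H$ and $\cP=\partial_t-f^2\Delta$. The standard evolution equations \cite{HI}, with $\II$ viewed as the shape operator, are
\begin{gather*}
\cP|y|^2=4fh-2nf^2,\qquad\cP f=f^3\norm\II_{\HS}^2,\qquad\cP h=f^2\norm\II_{\HS}^2h,\\
\cP\II=-2f^3\nabla H\otimes\nabla H+f^2\norm\II_{\HS}^2\II-2f\II^2.
\end{gather*}
Also $\cP\log u=\cP u/u+f^2|\nabla\log u|^2$. We have $t\ge n$. On the time interval $[t-n,t]$, Lemma \ref{lem:normal} gives $h\asymp|y|\asymp R$ and $|y^\top|\le r\le|y|/3$.

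\emph{Upper bound on $H$.} The function $Z=(|y|^2-r^2)/f$ is nonpositive at time $0$. At its maximum over space and the time interval $[0,t]$, the gradient terms cancel, and
\[
0\le\cP\log Z\le\frac{4h}Z-f^2\norm\II_{\HS}^2\le\frac{4h}Z-\frac1n.
\]
So $Z\lesssim nR$, and $H\lesssim n/R$ on $[t-n,t]$.

\emph{Lower bound on $H$.} Now let $Z=f|y|^2/h$ and $b=\nabla\log|y|^2=2y^\top/|y|^2$. Since $\nabla h=\II y^\top$, we have $b\cdot\nabla h\ge0$. At a spatial maximum of $Z$, $\nabla\log f=\nabla\log h-b$, so
\[
\partial_t\log Z\le\frac{4fh-2nf^2}{|y|^2}+f^2\left(2|b|^2-2b\cdot\nabla\log h\right)\le\frac{4fh-nf^2}{|y|^2}.
\]
Thus $z=nR^{-2}\max Z$ satisfies $nz'\le Cz^2-cz^3$ on $[t-n,t]$. This forces $z(t)\lesssim1$, whatever the value of $z(t-n)$. Hence $f\lesssim R/n$ at time $t$.

\emph{Upper bound on $\II$.} Let $z=\max\norm\II_{\op}/h$. The maximum principle for the tensor $\II/h$ gives $z'\le-2\min(fh)z^2$. By the first step $fh\gtrsim R^2/n$ on $[t-n,t]$. Hence $z(t)\lesssim R^{-2}$.
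\end{proof}

\begin{lem}\label{lem:volume}
Let $Q'\subseteq Q$ be smooth with $|\partial Q'|\ge(1-\xi)|\partial Q|$, where $\xi\le1/2$. If $R(t)\ge200r$, then $\vol(Q_t\setminus Q'_t)\lesssim\xi\vol(Q_t)$.
\end{lem}
\begin{proof}
The hypersurfaces $\partial Q'_s$, $s\ge t$, foliate the exterior of $Q'_t$. The divergence of their unit normal field $\nu'$ is their mean curvature. By Lemma \ref{lem:curv}, this is $\Omega(n/R(t))$ inside $Q_t$. The divergence theorem gives
\[
\frac n{R(t)}\vol(Q_t\setminus Q'_t)\lesssim\int_{\partial Q_t}\nu'\cdot\nu-|\partial Q'_t|\le\xi|\partial Q_t|.
\]
On the other hand, $N\vol(Q_t)=\int_{\partial Q_t}h\asymp R(t)|\partial Q_t|$.
\end{proof}

\subsection{What the rounded body inherits}

Fix a large universal constant $C_1$ and a small one $\xi_0$. Put
\[
R=C_1\max\{D,\sqrt n\},\qquad s=R/\sqrt N,\qquad\beta=1+D/s^2.
\]
Since $1\le D\lesssim n$, we have
\begin{equation}\label{eq:params}
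\beta\asymp\min\{D,n/D\},\qquad R^2\beta\asymp nD,\qquad\sqrt{\tr A}/s\lesssim\beta.
\end{equation}
Take a smooth body $Q\subset2DB^N$ with $K$ in its interior, so close to $K$ that $|\partial Q|\le2\vol_n(K)(1+\xi_0e^{-D})$. Run the flow until the time $t_*$ at which $R(t_*)=R$. Let $\Omega=Q_{t_*}$, let $\norm\cdot_\Omega$ be its gauge, and define a logconcave probability density on $\R^N$ by
\[
p=e^U\gamma\;\propto\;\exp\left(-R^2\norm x_\Omega^2/2\right).
\]
Below, $\eta$ is the small universal constant of Lemma \ref{lem:undo}.

\begin{lem}\label{lem:inherit}
The density $p$ has the following properties.
\begin{enumerate}
\item $|\nabla U(x)|\le\eta|x|$ and $\norm{\nabla^2U}_{\op}\lesssim1$.
\item $\int(\theta\cdot x)^2dp\lesssim1$ for every unit vector $\theta$.
\item There is a logconcave probability density $p'=e^{U'}\gamma\le2p$ with $\int|\nabla U'|^2dp'\lesssim\beta^2$.
\item The log-Sobolev constant of $p$ is $\Omega(1/\beta)$.
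\end{enumerate}
\end{lem}
\begin{proof}
Let $K'\subseteq K$ be convex with $\mu_K(K\setminus K')\le\xi_0/2$. Choose a smooth body $Q'$ with $K'\subset Q'\subseteq Q\cap(K'+B^N)$. It satisfies $|\partial Q'|\ge(1-\xi)|\partial Q|$, where $\xi=\mu_K(K\setminus K')+\xi_0e^{-D}\le\xi_0$. If $K'=K$, take $Q'=Q$ and $\xi=0$. Define $p'=e^{U'}\gamma$ from $\Omega'=Q'_{t_*}$ in the same way as $p$, with the same $R$. The normalizing constants are proportional to the volumes, so Lemma \ref{lem:volume} gives
\begin{equation}\label{eq:dom}
p\ge(1-C\xi)p'\ge\tfrac9{10}p'.
\end{equation}
With $y=x/\norm x_{\Omega'}\in\partial\Omega'$, we have $\nabla U'(x)=\norm x_{\Omega'}\left(y^\top+(h-R^2/h)\nu\right)$. So if $Q'\subset rB^N$ with $r\le2D$, Lemma \ref{lem:normal} gives
\begin{equation}\label{eq:gradU}
|\nabla U'(x)|\le\kappa|x|,\qquad\kappa=C(r/R+\xi/n).
\end{equation}
The constants $C$ in \eqref{eq:dom} and \eqref{eq:gradU} do not depend on $C_1$ and $\xi_0$. We choose these two so that $\kappa\le\eta\le1/10$.

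\emph{(1)} The gradient bound is \eqref{eq:gradU}. With $\Pi=I-y\nu^T/h$, we have $I-\nabla^2U=R^2(\nu\nu^T/h^2+\Pi^T\II\,\Pi/h)$. This is bounded by Lemma \ref{lem:curv}.

\emph{(2)} Take $K'=K\cap\{|\theta\cdot x|\le\sqrt{2/\xi_0}\}$, which is admissible by Chebyshev's inequality. By Lemma \ref{lem:normal}, each $y\in\partial\Omega'$ equals $z+\ell\nu$ with $z\in Q'$ and $\ell\asymp R$. Writing subscripts for components along $\theta$, we have $|z_\theta|\lesssim1$, and so $y_\theta\nu_\theta\ge cR\nu_\theta^2-C/R$. The divergence theorem gives
\[
\int_{\partial\Omega'}y_\theta\nu_\theta=\vol(\Omega')\lesssim\frac RN|\partial\Omega'|.
\]
Since $R^2\ge N$, the surface average of $\nu_\theta^2$ is $O(1/N)$, and that of $y_\theta^2$ is $O(R^2/N)$.

Under $p'$, the point $y$ has density proportional to $h\asymp R$ on $\partial\Omega'$. It is independent of $\norm x_{\Omega'}$, whose second moment is $N/R^2$. So $\int x_\theta^2dp'\lesssim1$. By \eqref{eq:dom}, $p\{|x_\theta|\le C\}\ge2/3$, and Borell's lemma gives the claim.

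\emph{(3)} Take $K'=K\cap r_0B^n$ with $r_0=C\sqrt{\tr A}$, which is admissible by Theorem \ref{thm:Pao}. By \eqref{eq:dom}, \eqref{eq:gradU}, part (2) and \eqref{eq:params},
\[
\int|\nabla U'|^2dp'\lesssim\kappa^2N\lesssim(r_0/s+1)^2\lesssim\beta^2.
\]

\emph{(4)} Take $K'=K\cap rB^n$ with $r\ge r_0$. Jensen's inequality gives $\int U'd\gamma\le0$. So \eqref{eq:MP} and \eqref{eq:gradU} give $\int e^{2U'}d\gamma\le e^{C(r/s+1)^2}$. Let $g$ be $1$-Lipschitz with $\int g\,d\gamma=0$. By Theorem \ref{thm:Pao}, \eqref{eq:dom}, Cauchy--Schwarz and Gaussian concentration,
\[
p\{|g|\ge u\}\le Ce^{-cr}1_{r<D}+2\exp\left(C(r/s+1)^2-u^2/4\right).
\]
Set $r=c_1us$ with $c_1$ small. For $u\ge C\beta$ we have $r\ge r_0$, and the second term is at most $2e^{-u^2/8}$. If $r<D$, then $r\ge r^2/D\gtrsim u^2/\beta$. Hence $p\{|g|\ge u\}\le Ce^{-cu^2/\beta}$ for $u\ge C\beta$.

It follows that $|\int g\,dp|\lesssim\beta$. So the same kind of bound holds for $g-\int g\,dp$ when $u\ge C'\beta$. For $u\le C'\beta$, part (2) and Theorem \ref{thm:KLS} bound this tail by $Ce^{-cu}\le Ce^{-c'u^2/\beta}$. Now apply Theorem \ref{thm:Mil}.
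\end{proof}

\subsection{Smoothing}

\begin{lem}\label{lem:smooth}
For each $\delta\in(0,1)$ there are a time $\tau$ with $e^{2\tau}\le C(\delta)\beta$ and a set $E$ with $\gamma(E)\ge1/2$ such that
\[
|U_\tau(x)|\le\delta\left(1+\dist(x,E)\right)^2\quad\text{for all }x\in\R^N.
\]
\end{lem}
\begin{proof}
We smooth in three stages. Only the length of the first depends on $\beta$.

\emph{Stage 1: Wasserstein distance.} Let $e^{2t}=2\beta$. Take $p'$ from Lemma \ref{lem:inherit}(3). Its mean and covariance are $O(1)$, since $p'\le2p$. Let $X\sim p'$ and $Y=e^{-t}X+\sqrt{1-e^{-2t}}G$. Theorem \ref{thm:KLS} and \eqref{eq:bessel} give $\Var\E[\psi(Y)|X]\lesssim\beta^{-1}\Var\psi(Y)$ for all $\psi$. By duality, $\Var\E[\psi(X)|Y]\lesssim\beta^{-1}\Var\psi(X)$; compare \cite{KO}. Now $\nabla U'_t(Y)=e^{-t}\E[\nabla U'(X)|Y]$ and $\E\nabla U'(X)=\E X$. By \eqref{eq:T2} and the Gaussian log-Sobolev inequality,
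\[
W_2(p'_t,\gamma)^2\le\E|\nabla U'_t(Y)|^2\lesssim\beta^{-1}\left(|\E X|^2+\beta^{-1}\E|\nabla U'(X)|^2\right)\lesssim1.
\]
Put $\alpha=p_t$. By Lemma \ref{lem:inherit}(4) and tensorization, its log-Sobolev constant is $\Omega(1)$. Also $\KL(p'_t|\alpha)\le\log2$. So for a universal $M$, both $\alpha$ and $\gamma$ satisfy \eqref{eq:T2}, and $W_2(\alpha,\gamma)\le M$.

\emph{Stage 2: exponential moments.} Let $a=\delta/10$, and choose $t'$ with $M/\sqrt{e^{2t'}-1}=a$. We claim that for every probability measure $\zeta$, with $k=\KL(\zeta|\gamma)$,
\begin{equation}\label{eq:KL}
\KL(\zeta|\alpha_{t'})\le k+4a(k+1).
\end{equation}
Let $\mathcal N_z$ be the Gaussian kernel of $P_{t'}$ started at $z$. Draw $Y\sim\zeta$, and draw $Z$ from its conditional law given $Y$ in the model $\gamma(dz)\mathcal N_z(dy)$. Let $\zeta_z$ be the resulting law of $Y$ given $Z=z$. The chain rule for entropy gives
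\[
k=\KL(\mathrm{law}(Z)|\gamma)+\E\KL(\zeta_Z|\mathcal N_Z).
\]
Hence $Z$ can be coupled to $Z'\sim\alpha$ with $\norm{Z-Z'}_{L^2}\le M(\sqrt{2k}+1)$.

In units of the standard deviation of $\mathcal N_z$, the means of $\zeta_z$ and $\mathcal N_z$ differ by at most $\sqrt{2\KL(\zeta_z|\mathcal N_z)}$. Expanding the square in the Gaussian density therefore gives
\[
\sqrt{2\KL(\zeta_z|\mathcal N_{z'})}\le\sqrt{2\KL(\zeta_z|\mathcal N_z)}+|z-z'|/\sqrt{e^{2t'}-1}.
\]
By joint convexity of $\KL$, we get $\sqrt{2\KL(\zeta|\alpha_{t'})}\le\sqrt{2k}+a(\sqrt{2k}+1)$. Squaring proves \eqref{eq:KL}.

Write $\alpha_{t'}=e^V\gamma$. Then \eqref{eq:KL} says that $-\int V\,d\zeta\le4a(\KL(\zeta|\gamma)+1)$. The variational formula for entropy gives $\int e^{-V/4a}d\gamma\le e$. Exchanging the roles of $\alpha$ and $\gamma$ gives $\int e^{V/4a}e^Vd\gamma\le e$. Hence $\int e^{|V|/4a}d\gamma\le2e$.

\emph{Stage 3: a pointwise bound.} Let $\tau=t+t'+1$, so that $U_\tau=\log P_1e^V$. The set $E=\{P_1e^{|V|/4a}\le4e\}$ has $\gamma(E)\ge1/2$. For $x_0\in E$, apply Cauchy--Schwarz to the ratio of the kernels of $P_1$ at $x$ and at $x_0$. This gives $P_1e^{|V|/8a}(x)\le\sqrt{4e}\,e^{|x-x_0|^2/2}$. By Jensen's inequality,
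\[
|U_\tau(x)|\le8a\log P_1e^{|V|/8a}(x)\le10a(1+|x-x_0|)^2.\qedhere
\]
\end{proof}

\subsection{Undoing the smoothing on the sphere}

Klartag and Putterman \cite{KP} showed that Gaussian smoothing of a logconcave measure can be undone by a contraction. We need a version for angular marginals. Let $\omega_t$ be the law of $X/|X|$ for $X\sim p_t$.

\begin{lem}\label{lem:undo}
There is a universal $\eta>0$ with the following property. Let $p=e^U\gamma$ be logconcave, with $|\nabla U(x)|\le\eta|x|$ and $\norm{\nabla^2U}_{\op}\lesssim1$. Then for all $\tau>0$, $\omega_0$ is an $O(e^\tau)$-Lipschitz image of $\omega_\tau$, and $\norm{\nabla^2\log\omega_\tau}_{\op}\lesssim N$ on $S^n$.
\end{lem}
\begin{proof}
Fix $t>0$ and let $\epsilon=e^{-t}$. We have $\nabla U_t(x)=\epsilon\E\nabla U(X)$, where the law of $X$ is the Gaussian with mean $\epsilon x$ and variance $1-\epsilon^2$, tilted by $e^U$. Integration by parts gives $\E|X-\epsilon x|^2\le N+\eta\E[|X-\epsilon x||X|]$. Hence
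\begin{equation}\label{eq:gradUt}
|\nabla U_t(x)|\lesssim\eta\epsilon(\sqrt N+|x|).
\end{equation}
Also $\epsilon^2\E\nabla^2U(X)\preceq\nabla^2U_t(x)\preceq I$, the upper bound by logconcavity. So $\norm{\nabla^2U_t}_{\op}\lesssim1$.

For $k\in\{N-2,N\}$ put $F_k(\theta)=\int_0^\infty p_t(r\theta)r^{k-1}dr$. Let $\E_k$ denote expectation over $r$ with density proportional to this integrand. Integration by parts gives $\E_kr^2=k+\E_k[r\,\partial_rU_t]$. For small $\eta$, \eqref{eq:gradUt} then yields
\begin{equation}\label{eq:r2}
\E_kr^2=k(1+O(\eta\epsilon)).
\end{equation}
We have $\Var_kr\lesssim1$. This is clear for $k=1$, and for $k\ge2$ the Brascamp--Lieb inequality gives $\Var_kr\le\E_kr^2/(k-1)$. So the logconcave law of $r$ has Poincar\'e constant $O(1)$. For a unit vector $e\perp\theta$, let $g(r)=r\,\partial_eU_t(r\theta)$. Since $|g'|\lesssim\sqrt N+r$, we obtain
\[
|\E_kg|\lesssim\epsilon N,\qquad\Var_kg\lesssim N,\qquad\Var_kr^2\lesssim N.
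\]
The Hessian claim follows, because $\omega_t\propto F_N$ and
\[
\nabla^2\log F_N(e,e)=\E_N[r^2\partial_e^2U_t-r\,\partial_rU_t]+\Var_Ng.
\]

Integrating $\partial_tp_t=\Delta p_t+\dv(xp_t)$ along rays gives $\partial_tF_N=\Delta_{S^n}F_{N-2}$. Now set $k=N-2$, $\psi=\log F_k$ and $\phi=F_k/F_N=1/\E_kr^2$. Then $\omega_t$ is transported by the velocity field $v=-\phi\nabla\psi$. We have
\[
|\partial_e\psi|=|\E_kg|\lesssim\epsilon N,\qquad|\partial_e\log\phi|=|\Cov_k(r^2,g)|/\E_kr^2\lesssim1.
\]
By Theorem \ref{thm:Ball}, the $1$-homogeneous extension of $e^{-\psi/k}$ is convex. This means that $\nabla^2\psi(e,e)\le k+(\partial_e\psi)^2/k$. Using \eqref{eq:r2},
\[
-e\cdot\nabla_ev\le k\phi+\phi(\partial_e\psi)^2/k+\partial_e\phi\,\partial_e\psi\le1+Ce^{-t}.
\]
So the backward flow from time $\tau$ to any positive earlier time is $e^{\tau+C}$-Lipschitz. Let the earlier time tend to $0$ and use Arzel\`a--Ascoli.
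\end{proof}

\subsection{Removing the perturbation}

Let $\gamma(E)\ge1/2$ and $d=1+\dist(\cdot,E)$. We first build a vector field along which the Gaussian measure decays at rate at least $d^2-O(1)$.

Given an $O(1)$-Lipschitz weight $\Lambda\ge1$, say that a function $F$ with values in a normed space belongs to $\cS_k$ if
\[
\norm{F(x)}\lesssim\Lambda(x)^k\quad\text{and}\quad\norm{F(x)-F(x')}\lesssim\Lambda(x)^k|x-x'|^{1/2}\ \text{ for }|x-x'|\le1.
\]
Bilinear operations of norm $O(1)$ map $\cS_j\times\cS_k$ to $\cS_{j+k}$. If a scalar $F\in\cS_k$ satisfies $F\gtrsim\Lambda^k$, then $1/F\in\cS_{-k}$.

\begin{lem}\label{lem:field}
There are a smooth function $q\ge d^2$ and a smooth gradient field $w$ on $\R^N$ such that $\Lambda=\sqrt q$ is $O(1)$-Lipschitz, $\bar q=\int q\,d\gamma\lesssim1$, and, with $W=\nabla w$,
\[
x\cdot w-\tr W=q-\bar q.
\]
Moreover $q\in\cS_2$ and $\nabla q,w\in\cS_1$. The matrix $W$ is in $\cS_0$ for the operator norm and in $\cS_1$ for the Hilbert--Schmidt norm, and $\nabla W\in\cS_0$ for the norm $\sup_{|e|=1}\norm{\partial_eW}_{\HS}$.
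\end{lem}
\begin{proof}
Following Lasry and Lions \cite{LL}, let $f_0(x)=\sup_z\{\dist(z,E)^2-2|x-z|^2\}$. It lies between $\dist(x,E)^2$ and $2\dist(x,E)^2$. The function $f_0+2|x|^2$ is convex. The function $f_0-2|x|^2$ is concave, being the supremum over $z$ of the jointly concave function $(\dist(z,E)^2-|z|^2)-|z-2x|^2$. So $\nabla f_0$ is $4$-Lipschitz. Mollifying $2f_0+6$ at unit scale gives a smooth $f$ with $d^2\le f\lesssim d^2$ and $\norm{\nabla^2f}_{\op}\le8$.

Next we use Rubio de Francia's iteration. Define the Markov operator $\mathcal M=\int_0^\infty(\pi t)^{-1/2}e^{-t}P_t\,dt$, and put $q=\sum_{j\ge0}2^{-j}\mathcal M^jf$. Then $q\ge d^2$, $\mathcal Mq\le2q$ and $\norm{\nabla^2q}_{\op}\le16$. Gaussian concentration gives $\bar q\lesssim1$. Since $q\ge0$, the Hessian bound implies $|\nabla q|^2\le32q$.

Let $w=\nabla\int_0^\infty(P_tq-\bar q)\,dt$. The required identity holds because the generator of $P_t$ is $\Delta-x\cdot\nabla$. Since $W=\int_0^\infty e^{-2t}P_t\nabla^2q\,dt$, we have $\norm W_{\op}\lesssim1$. By \eqref{eq:bessel} and Cauchy--Schwarz,
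\[
|w|+\norm W_{\HS}\lesssim\int_0^\infty e^{-t}(1+t^{-1/2})\sqrt{P_tq}\,dt\lesssim\sqrt{\mathcal Mq}\lesssim\Lambda.
\]
Finally $\partial_eW=\int_0^\infty e^{-2t}\nabla P_tF\,dt$, where $F=(\nabla^2q)e$ is bounded. By \eqref{eq:bessel}, $\norm{\nabla P_tF}_{\HS}\lesssim t^{-1/2}$. Applying \eqref{eq:bessel} twice, at time $t/2$, shows that $\nabla P_tF$ is $O(1/t)$-Lipschitz in this norm. Its $\frac12$-H\"older constant is therefore $O(t^{-3/4})$, which is integrable. The other H\"older bounds follow from the derivative bounds.
\end{proof}

\begin{lem}\label{lem:deep}
There is a universal $\delta_0>0$ with the following property. Let $V$ be smooth on $\Sph=\sqrt NS^n$, with
\[
|V|\le\delta_0d^2,\qquad|\nabla V|\le\delta_0d,\qquad\norm{\nabla^2V}_{\op}\lesssim1.
\]
Then the probability measure proportional to $e^V\sigma$ is an $O(1)$-Lipschitz image of $\sigma$.
\end{lem}
\begin{proof}
We move each point along $w$, by an amount chosen so that the Jacobian cancels $V$. Since $\Lambda$ is Lipschitz and $\bar q\lesssim1$, we have $\Lambda\lesssim\sqrt N$ on $\Sph$. So on $\Sph$ the constant $N^{-1/2}$ is in $\cS_{-1}$, and $x/\sqrt N\in\cS_0$.

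Let $|\lambda|\le c$. Put $\ell(u)=(u-\log(1+u))/u^2$ and $Y=(2x\cdot w+\lambda|w|^2)/\sqrt N$. For $x\in\Sph$, Lemma \ref{lem:field} gives
\begin{equation}\label{eq:expand}
\frac N2\log\frac{|x+\lambda w|^2}N-\log\det(I+\lambda W)=\lambda(q-\bar q)+\lambda^2\Xi(\lambda,x),
\end{equation}
where
\[
\Xi=\tfrac12|w|^2-\tfrac12Y^2\ell(\lambda Y/\sqrt N)+\tr[W^2\ell(\lambda W)].
\]
Here $Y\in\cS_1$ and $\nabla Y\in\cS_0$. The derivative of the last term in a direction $e$ is $\tr[W(I+\lambda W)^{-1}\partial_eW]$. Hence $\Xi,\partial_\lambda\Xi\in\cS_2$ and $\nabla_x\Xi\in\cS_1$, uniformly in $\lambda$. These functions are also Lipschitz in $\lambda$, with constants $O(\Lambda^2)$, $O(\Lambda^2)$ and $O(\Lambda)$.

For small $c$, the $\lambda$-derivative of $\lambda q+\lambda^2\Xi$ is at least $q/2$. So the equation $\lambda q+\lambda^2\Xi=-V$ has a smooth solution $\lambda(x)$ with $|\lambda|\le2\delta_0$. Its gradient on $\Sph$ is
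\[
\nabla\lambda=-\frac{\nabla V+\lambda\nabla q+\lambda^2\nabla_x\Xi}{q+2\lambda\Xi+\lambda^2\partial_\lambda\Xi}.
\]
Thus $|\nabla\lambda|\lesssim\delta_0/\Lambda$, and so $\lambda\in\cS_0$. Since $\nabla V\in\cS_1$, the same formula now gives $\nabla\lambda\in\cS_{-1}$.

Let $Z(x)=x+\lambda(x)w(x)$ and $S(x)=\sqrt NZ(x)/|Z(x)|$. On tangent vectors, $Z$ has derivative $J=I+\lambda W+w\nabla\lambda^T=I+O(\delta_0)$. Also $|Z-x|\lesssim\delta_0\sqrt N$. So all singular values of $dS$ lie in $[1/2,2]$. As $\Sph$ is compact and simply connected, $S$ is a bi-Lipschitz diffeomorphism. For an oriented orthonormal tangent frame $e_i$, its Jacobian is
\[
\frac{N^{n/2}\det(Z,Je_1,\dots,Je_n)}{|Z|^N}=\left(\frac{\sqrt N}{|Z|}\right)^N\det J\cdot\frac{x\cdot J^{-1}Z}N.
\]
By \eqref{eq:expand} and the choice of $\lambda$, this equals $e^{V+F}$, where
\[
F=\lambda\bar q+\log\left(1+\nabla\lambda\cdot(I+\lambda W)^{-1}w\right)+\log\frac{x\cdot J^{-1}Z}N.
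\]
The arguments of both logarithms lie in $\cS_0$ and equal $1+O(\delta_0)$. So $F\in\cS_0$. The map $S$ carries $e^V\sigma$ to $e^{-F\circ S^{-1}}\sigma$, and Lemma \ref{lem:holder} applies to this measure. Compose the resulting map with $S^{-1}$.
\end{proof}

\subsection{Proof of the spherical theorem}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Take $\tau$ and $E$ from Lemma \ref{lem:smooth}, with a small universal $\delta$. Rescale $\omega_\tau$ to $\Sph$ and write it as $e^V\sigma$. Then
\[
e^{V(x)}=\E\exp U_\tau\left(|G|x/\sqrt N\right).
\]
The exponent is at most $2\delta\,(d(x)^2+(|G|-\sqrt N)^2)$ in absolute value, so $|V|\lesssim\delta d^2$. Lemma \ref{lem:undo} gives $\norm{\nabla^2V}_{\op}\lesssim1$, with a constant independent of $\delta$. Taylor's formula along a geodesic of length $\sqrt\delta\,d(x)$ then gives $|\nabla V|\lesssim\sqrt\delta\,d$. So Lemma \ref{lem:deep} applies. Together with Lemma \ref{lem:undo}, it gives an $O(\sqrt\beta)$-Lipschitz map $T:S^n\to S^n$ carrying $\sigma$ to $\omega_0$.

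Parametrize $\partial\Omega$ by $y(\theta)=\theta/\norm\theta_\Omega$, which is $O(R)$-Lipschitz by Lemma \ref{lem:normal}. The area element is $|y|^Nh^{-1}d\theta$, while $\omega_0\propto|y|^Nd\theta$. Since $\nabla h=\II y^\top$, Lemma \ref{lem:curv} shows that $F(\theta)=\log(R/h(y(\theta)))$ is bounded and $O(1)$-Lipschitz on $S^n$. As $\beta\lesssim N$, the function $F\circ T$ satisfies the hypotheses of Lemma \ref{lem:holder} after rescaling. The map $T$ carries $e^{F\circ T}\sigma$ to $e^F\omega_0$. Hence the normalized area measure of $\partial\Omega$ is an image of $\sigma$ with Lipschitz constant $O(R\sqrt\beta)=O(\sqrt{nD})$.

By Lemma \ref{lem:flow} the same is true for $\partial Q$, and for the projection of its area measure to $\R^n$. Before normalization, that projection dominates twice the Lebesgue measure on $K$. Its total mass tends to $2\vol_n(K)$ as $Q\to K$. So the normalized projections converge to $\mu_K$, and compactness finishes the proof.
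\end{proof}

\section{Folding the ball onto the sphere}

Most of $B^n$ lies within $O(1/n)$ of its boundary, while the mass of $S^n$ is spread to distance about $1/\sqrt n$ from an equator. A radial map therefore loses a factor $\sqrt n$. We avoid this loss by passing through a spherical orthant, whose boundary is much larger than an equator relative to its volume.

\begin{lem}\label{lem:ball}
$(S^n,\sigma)$ is an $O(1)$-Lipschitz image of the uniform measure on $B^n$.
\end{lem}
\begin{proof}
Doubling the polar angle in a coordinate plane maps a hemisphere onto the sphere. This map is $2$-Lipschitz and preserves normalized measure. For $n=2$, compose it with the radial equal-area map from the disc onto the hemisphere.

Now let $n\ge3$ and $O=S^n\cap\R_+^N$. Pair the coordinates and multiply each polar angle by $4$; if $N$ is odd, follow this by the hemisphere map. This carries $O$ onto $S^n$ with Lipschitz constant at most $8$. It remains to map $B^n$ onto $O$.

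\emph{The boundary.} By \cite{MSch}, inverse mean curvature flow in $S^n$ keeps a smooth closed strictly convex hypersurface strictly convex, and converges in $C^1$ to an equator. As in Lemma \ref{lem:flow}, it expands the metric and preserves normalized area. Approximating $\partial O$ by such hypersurfaces and using compactness, we obtain a $1$-Lipschitz map $T_0:S^{n-1}\to\partial O$ carrying $\sigma$ to normalized area; compare \cite{HZ}.

\emph{An inward vector field.} Let $o=(1,\dots,1)/\sqrt N$ and $u(x)=o\cdot x$. Let $m(z)=-z/(1+z^2)$, let $b_i(x)=m(\sqrt Nx_i)/\sqrt N$, and let $v_1=b-(b\cdot x)x$. Then $|v_1|\le1/2$ and $\norm{\nabla v_1}_{\op}\lesssim1$. On the sphere,
\[
\dv v_1=\sum_ig(\sqrt Nx_i),\qquad g(z)=(1-z^2/N)m'(z)-\tfrac nNzm(z).
\]
Here $g(0)=-1$ and $|g|+|g'|\lesssim1$. So $\dv v_1\le-N+CNu$ on $O$.

Take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ below $1/4$ and $\chi=0$ above $1/2$. Set $v=\nabla u+a\chi(u)v_1$, with a small universal $a>0$. Since $\Delta u=-nu$, on $O$ we have
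\[
-\dv v\asymp n,\qquad|\nabla\dv v|\lesssim n,\qquad\norm{\nabla v}_{\op}\lesssim1.
\]
Also $v\cdot\nabla u\ge1/2$ where $u\le1/2$. On each facet of $O$, the inward normal component of $v$ is exactly $1/\sqrt N$.

Let $\Phi_t$ be the flow of $v$. Every point of $O\setminus\{o\}$ equals $\Phi_t(z)$ for a unique $z\in\partial O$ and $t\ge0$. In these coordinates the volume element is $N^{-1/2}J(z,t)\,dz\,dt$, where
\[
J(z,t)=\exp\int_0^t\dv v(\Phi_{t'}z)\,dt'.
\]
After time $1$, every trajectory lies in $\{u\ge1/2\}$. There the flow is dilation by $e^{-t}$ in stereographic coordinates centered at $o$. Hence for all $z\in O$,
\[
\norm{d\Phi_t(z)}_{\op}+|v(\Phi_tz)|\lesssim e^{-t},\qquad J(z,t)\ge e^{-Cn-nt},\qquad|\nabla_z\log J|\lesssim n\min\{t,1\}.
\]

\emph{The map.} Let $M(z,t)=\int_t^\infty J(z,t')\,dt'$. The bounds above give $M\asymp J/n$ and $|\nabla_z\log M|\lesssim n$. They also give $|\nabla_z\log M(z,0)|\lesssim1$, because the probability density proportional to $J(z,\cdot)$ has mean $O(1/n)$.

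For $0<r\le1$, define $t(z,r)$ by $M(z,t)=r^nM(z,0)$. Then $|\partial_rt|\lesssim1/r$ and $|\nabla_zt|\lesssim1$. Since $r^n\asymp J(z,t)$, also $e^{-t}\lesssim r$. So $\Psi(z,r)=\Phi_{t(z,r)}(z)$ satisfies
\[
|\partial_r\Psi|\lesssim1,\qquad\norm{d_z\Psi}_{\op}\lesssim r.
\]
If $z\in\partial O$ has density proportional to $M(z,0)$, and $r^n$ is independent and uniform on $[0,1]$, then $\Psi(z,r)$ is uniform on $O$. The function $\log(nM(T_0(\cdot),0))$ is bounded and $O(1)$-Lipschitz. So Lemma \ref{lem:holder} gives an $O(1)$-Lipschitz map $T_1$ of $S^{n-1}$ such that $T_0T_1$ carries $\sigma$ to this law of $z$. The map $x\mapsto\Psi(T_0T_1(x/|x|),|x|)$, with $0\mapsto o$, is the one we need.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By translation and scaling, assume that $K$ is centered and $\norm A_{\op}=1$. Compose $x\mapsto x/\sqrt n$ with the maps of Lemma \ref{lem:ball} and Theorem \ref{thm:sphere}.
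\end{proof}

\section{Consequences of the transport bound}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
In isotropic position $D\le2(n+1)$, so $\mu_K$ is an $O(n)$-Lipschitz image of the uniform measure on $B^n$. By the slicing theorem \cite{KL}, an isotropic body has $(\vol K/\vol B^n)^{1/n}\asymp\sqrt n$. Rescale $K$ to have the volume of $B^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $T:S^n\to K$ be the map of Theorem \ref{thm:sphere}, with Lipschitz constant $L\lesssim\sqrt{nD}$. The operation $f\mapsto f\circ T$ preserves all $L^p$ norms and multiplies the Dirichlet energy by at most $L^2$. The first claim follows from the Sobolev inequality on the sphere \cite{BGL},
\[
\norm g_{2n/(n-2)}^2\le\norm g_2^2+\frac4{n(n-2)}\norm{\nabla g}_2^2.
\]
The second follows from the min-max principle, as in \cite{Mil2}.

For the third, Gromov's waist theorem \cite{Gro} gives a fiber of $F\circ T$ whose $t$-neighborhood has at least the measure of the $t$-neighborhood of $S^{n-k}$, for every $t$. The map $T$ sends this neighborhood into the $Lt$-neighborhood of the corresponding fiber of $F$.
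\end{proof}

\section{Optimality of the bounds}\label{sec:tight}

\begin{lem}
For $2\sqrt n\le D\le n/2$ there is an isotropic convex body $K$ of diameter $\Theta(D)$ with $\mathcal L_K\gtrsim\sqrt D$. For this body, the coefficient $D/n$ in Theorem \ref{thm:cons}(1) is optimal up to a constant.
\end{lem}
\begin{proof}
Lee and Vempala \cite{LV} exhibit a nearly isotropic truncated cone of diameter $\Theta(D)$ with $\rho_K\lesssim1/D$. Put it in isotropic position and apply \eqref{eq:rhoL}. For the second claim, Jensen's inequality shows that a Sobolev inequality with coefficient $b$ implies $\rho_K\gtrsim1/(nb)$.
\end{proof}

\begin{lem}
If $K$ is a simplex with $\vol K=\vol B^n$, then every map from $B^n$ onto $K$ has Lipschitz constant $\Omega(\sqrt n)$.
\end{lem}
\begin{proof}
By Hadamard's inequality, a simplex of diameter $D$ has volume at most $D^n/n!$. So $D\ge(n!\vol B^n)^{1/n}\gtrsim\sqrt n$, while $B^n$ has diameter $2$.
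\end{proof}

We do not know whether the maps in Theorems \ref{thm:main} and \ref{thm:affine} can be chosen to be homeomorphisms.

\end{document}
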